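# A Self-Adaptive Stepsize That Accelerates without Inertia: Affine Split Feasibility Problems with One Dominant Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Wang's self-adaptive method with its stepsize multiplied by a constant $\gamma\in(0,1)$. The case $\gamma=1/2$ is the inertia-free algorithm of Zhang and Cui, and for split feasibility it is Polyak's stepsize. We consider affine split feasibility problems in Hilbert spaces whose Hessian has one dominant eigenvalue $L$, the rest of its nonzero spectrum lying in $[\mu,K\mu]$ with $K$ fixed. The initial error has a random dominant component, in a prescribed range of sizes, and is not negligible near $\mu$. We prove that the deterministic iteration reduces the error by a factor $\varepsilon$ in
$$(1+o(1))\,\frac{\sqrt\kappa\,\log(1/\varepsilon)}{2(1-\sqrt{1-\gamma})},\qquad \kappa=L/\mu,$$
steps. This holds in probability as $\kappa\to\infty$ and $\varepsilon\to0$, provided that $\log(1/\varepsilon)$ is at most a small power of $\kappa$. The method thus attains the Chebyshev order without inertia or spectral information. For $\gamma=1/2$, we show that acceleration can fail without the restriction on $\varepsilon$, with two dominant eigenvalues, or with half-spaces in place of affine sets.

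## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and $A\colon H_1\to H_2$ a bounded linear operator. Given self-mappings $U$ of $H_1$ and $T$ of $H_2$, the split common fixed point problem [1] asks for a point $x$ with $Ux=x$ and $TAx=Ax$. When $U$ and $T$ are the projections onto closed convex sets $C$ and $Q$, it becomes the split feasibility problem
$$x\in C,\qquad Ax\in Q. \tag{1}$$

Write $U'=I-U$ and $T'=I-T$. Wang [2] proposed, with $\gamma=1$, the iteration
$$x^{k+1}=x^k-\tau_k\left[U'x^k+A^*T'Ax^k\right],\qquad \tau_k=\gamma\,\frac{\|U'x^k\|^2+\|T'Ax^k\|^2}{\|U'x^k+A^*T'Ax^k\|^2}. \tag{2}$$
Zhang and Cui [3] took $\gamma=1/2$, added inertia, and proved weak convergence. Their Algorithm 2 is (2) with $\gamma=1/2$. They attribute a gain in speed both to inertia and to the norm-free stepsize, but prove no rate. We ask how much the stepsize alone can gain.

For problem (1), iteration (2) is a gradient method for $f(x)=\frac12(\|U'x\|^2+\|T'Ax\|^2)$, and $\gamma=1/2$ gives Polyak's stepsize [4]. If $C$ and $Q$ are affine, then $f$ is quadratic. With condition number $\kappa$, the standard bound is $O(\kappa\log(1/\varepsilon))$ steps, whereas the Chebyshev iteration needs about $\frac12\sqrt\kappa\log(1/\varepsilon)$.

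For $\gamma=1$, the iterates zigzag as in Akaike's analysis of steepest descent [5]. Stein [6] observed in 1952 that shortening the steepest descent step by a constant factor can speed up the method greatly. This effect has been linked to chaos, mainly by numerical experiments [7, 8]. He et al. [9] recently showed that the standard bounds for Polyak's stepsize are tight, although rounding errors let the method escape its worst-case behavior. Proved accelerations use an additional ingredient, such as memory (see [10] for projection methods) or externally generated stepsizes with an arcsine law [11, 12]. To our knowledge, the order $\sqrt\kappa$ has not been proved for (2) with a constant $\gamma$.

We prove it, with the exact constant, for affine problems with one dominant eigenvalue, a uniformly conditioned remainder, and a random starting point (Theorem 1). The dimension is arbitrary, and $\log(1/\varepsilon)$ may grow like a small power of $\kappa$. The constant is $1+1/\sqrt2$ for $\gamma=1/2$, and it tends to the Chebyshev constant $1/2$ as $\gamma\uparrow1$. At $\gamma=1$, the acceleration disappears for balanced starting points (Theorem 2). For example, on overdetermined Gaussian systems with nonzero mean and $n$ unknowns, halving Wang's stepsize reduces the count from order $n\log(1/\varepsilon)$ to order $\sqrt n\log(1/\varepsilon)$ (Corollary 1). Theorem 3 gives three counterexamples to more general statements.

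The proof adapts the method of standard pairs [13] and ideas from the theory of expanding maps with small holes [14]. The main difficulty is that the iteration fails to be expanding at the rare steps that produce almost all of the progress.

## 2. Preliminary

Unless stated otherwise, $\gamma\in(0,1)$ is fixed. On the circle $\mathbb T=\mathbb R/\pi\mathbb Z$, define
$$F(\phi)=\arg\left(\cos^2\phi-\gamma+i\sin\phi\cos\phi\right).$$
In the variable $s=\cot\phi$, this is the generalized Boole map $s\mapsto(1-\gamma)s-\gamma/s$. We also write $F$ for its lift to $\mathbb R$. The following facts are known; see [15].

**Lemma 1.** *The map $F$ is an analytic covering of degree two, with $F(0)=F(\pi/2)=0$ in $\mathbb T$ and $\min F'>1$. It preserves Lebesgue measure.*

*Proof.* With $q=(1-\gamma)s^2/\gamma$, differentiation gives $1/F'=((1-\gamma)q+\gamma)/(q+1)$, which lies between $\gamma$ and $1-\gamma$. The two preimages of a point satisfy $s_1s_2=-\gamma/(1-\gamma)$. Hence $q_1q_2=1$, and the two values of $1/F'$ add up to $1$. □

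Let $\mathcal Lg(\phi)=\sum_{F(\phi')=\phi}g(\phi')/F'(\phi')$. By Lemma 1, $\mathcal L1=1$. The next lemma is the standard spectral gap for smooth expanding circle maps.

**Lemma 2** (see [16, Chapter 3]). *There is $\vartheta\in(1/\min F',1)$ such that every $g$ of bounded variation satisfies*
$$\Big\|\mathcal L^jg-\frac1\pi\int_{\mathbb T}g\Big\|_\infty=O\left(\vartheta^j\operatorname{Var}g\right).$$

The last lemma is used only for a counterexample.

**Lemma 3** (see [17, Theorems 8.6 and 19.1] and [18, Theorem III.2.6]). *Let a real rational map of degree at least two have a real critical point. Suppose that each of its critical points on the Riemann sphere converges to an attracting cycle. Then almost every real point converges to one of these cycles.*

## 3. The Algorithm

Let $C$ and $Q$ be closed affine subspaces, $U=P_C$ and $T=P_Q$. Assume that the solution set $\mathcal S$ of (1) is nonempty.

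**Algorithm 1.** Choose $x^0$. If $U'x^k+A^*T'Ax^k=0$, stop. Otherwise, compute $x^{k+1}$ from (2).

Let $N_\varepsilon$ be the first $k$ with $\operatorname{dist}(x^k,\mathcal S)\le\varepsilon\operatorname{dist}(x^0,\mathcal S)$. Fix $z\in\mathcal S$, and let $P_1,P_2$ be the orthogonal projections onto $(C-z)^\perp$ and $(Q-Az)^\perp$. The Hessian of $f$ is
$$G=P_1+A^*P_2A,$$
and $\mathcal S=z+\ker G$. We consider a sequence of such problems and the following conditions, where $K\ge1$ is fixed.

**(c1)** $L$ is an eigenvalue of $G$, of any multiplicity. The rest of the spectrum lies in $\{0\}\cup[\mu,K\mu]$, and $\kappa=L/\mu\to\infty$.

**(c2)** $x^0=z+\alpha e+w$, where $e$ is a unit eigenvector for $L$ and $w\ne0$ lies in the spectral subspace $V$ of $[\mu,K\mu]$. The ratio $\alpha/\|w\|$ is uniformly distributed on $[\varrho,2\varrho]$, where $K^{-1}\kappa^{-1/2}\le\varrho\le K$.

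**(c3)** For each $a>1$, the spectral projection $\Pi_a$ of $[\mu,a\mu]$ satisfies $\liminf\|\Pi_aw\|/\|w\|>0$.

The scalar $\alpha$ is the only random quantity. All limits are taken along the sequence, and implied constants may depend on $\gamma$ and $K$.

The vector $y=G^{1/2}(x-z)$ obeys
$$y^+=(I-\tau G)y,\qquad \tau=\gamma\|y\|^2/\langle Gy,y\rangle, \tag{3}$$
where $+$ denotes the next iterate. Scaling $G$ does not change (3), so we take $L=1$. Put $h=\kappa^{-1/2}$ and $B=h^{-2}G|_V$, so that $I\le B\le KI$. Write $y=te+v$ with $v\in V$, and set
$$s=\cot\phi=t/\|v\|,\qquad u=v/\|v\|,\qquad m=\langle Bu,u\rangle,\qquad \sigma=h^2\tau,\qquad \chi=\|u-\sigma Bu\|.$$

**Lemma 4.** *Under (c1) and (c2), for small $h$,*
$$\sigma=\frac{\gamma h^2}{\cos^2\phi+h^2m\sin^2\phi}\le\frac\gamma m,\qquad \chi\ge1-\gamma, \tag{4}$$
*and, if $\cos\phi\neq0$,*
$$\phi^+=\arg\left(\cos^2\phi-\gamma+\sigma m\sin^2\phi+i\chi\sin\phi\cos\phi\right),\qquad u^+=\frac{u-\sigma Bu}{\chi}. \tag{5}$$
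*Moreover, $\operatorname{dist}(x^k,\mathcal S)\asymp\|v_k\|/h$ uniformly in $k$.*

*Proof.* The formula for $\sigma$ follows from (3), and $\chi\ge1-\sigma m$. For (5), use $s^+=(1-\tau)s/\chi$ and $\tau\cos^2\phi=\gamma-\sigma m\sin^2\phi$.

Since $\operatorname{dist}(x,\mathcal S)^2=t^2+h^{-2}\langle B^{-1}v,v\rangle$, it remains to show that $s_k=O(1/h)$. This holds for $k=0$. If $\tau\le1$, then $0\le1-\tau\le1-\sigma m\le\chi$, so $|s^+|\le|s|$. If $\tau>1$, then $\cos^2\phi<\gamma$, so $s=O(1)$ and $|s^+|=O(|s|/(s^2+h^2))=O(1/h)$. □

*Remark 1.* For $\sigma=0$, (5) reduces to $\phi^+=F(\phi)$. A uniformly distributed $\phi$ gives $1/\tau\approx\cos^2\phi/\gamma$ the arcsine law of the Chebyshev nodes. Steps of order $\kappa$ occur when $\phi$ is within $O(h)$ of $\pi/2$. There the approximation by $F$ fails: the map (5) has folds, and $u$ can change by order one.

## 4. Convergence Analysis

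Let $\Lambda=1+\max F'$ and $c_0=\log(1/\vartheta)/(8\log\Lambda)$, and put
$$\delta=h^{c_0},\qquad R=\lceil\delta^{-1/M}\rceil,\qquad n_1=\Big\lfloor\frac{\log(1/h)}{4\log\Lambda}\Big\rfloor,\qquad n_2=\Big\lceil\frac{3\log(1/h)}{\log(1/\vartheta)}\Big\rceil .$$
Then $\vartheta^{n_1}=O(\delta^2)$, $h^{1/4}\le\delta^2$, and $n_1\le n_2=O(\log R)$. The notation $R^{O(1)}$ always hides an absolute exponent that does not depend on $M$. We take $M$ to be an absolute constant so large that each quantity $\delta R^{O(1)}$ below is $O(R^{-3})$.

Let $X=\phi/h$, regarded as a real variable. Let $\xi=(\phi-\pi/2)/h$, with $\phi$ reduced to $[0,\pi)$. Put $d=\max(|\xi|,R)$ and $Z=\{\phi:|\xi|\le R\}$.

Fix a smooth $\zeta\colon\mathbb R\to[0,1]$ that vanishes on $[-1/4,1/4]$ and equals $1$ outside $[-1/2,1/2]$. The *truncated map* is (5) with $\sigma$ replaced everywhere by $\tilde\sigma=\zeta(\xi/R)\sigma$. It agrees with the true map when $|\xi|\ge R/2$.

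A *weighted curve* consists of an interval $J$, a $C^2$ map $u$ from $J$ to the unit sphere of $V$, and a positive, integrable, locally Lipschitz density $\rho$ on $J$. It represents the measure $\rho(X)\,dX$ on the states $(X,u(X))$. Its *roughness* is the function
$$\omega=\|u'\|+\|u''\|+|(\log\rho)'|.$$

**Lemma 5.** *The truncated map has the following properties.*

*(i) It has the form $X^+=h^{-1}F(hX)+E_1$, $u^+=u+E_2$. The terms $E_1,E_2$ and their derivatives in $(X,u)$ up to order two are $O(1/d)$. Also $\tilde\sigma=O(d^{-2})$ and $E_2=O(\tilde\sigma)$.*

*(ii) If $\phi$ is within $h^{1/2}$ of $0$ or $\pi/2$, then its next $n_1$ iterates are within $h^{1/4}$ of $0$.*

*(iii) If $(1+\omega)/d$ is sufficiently small along a weighted curve, then its image is a weighted curve. At corresponding points,*
$$\rho^+\le\vartheta\rho,\qquad \omega^+\le\vartheta\omega+O\left((1+\omega)^3/d\right). \tag{6}$$

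*Proof.* (i) Regard $\sigma$ in (5) as a small independent variable. The complex number in (5) is then bounded away from zero. Its argument equals $F(\phi)$ when $\sigma=0$ and when $\cos\phi=0$. Hence
$$\phi^+=F(\phi)+\sigma\cos\phi\;\Theta_1(\phi,\sigma,u),\qquad u^+=u+\sigma\,\Theta_2(\sigma,u),$$
where $\Theta_1,\Theta_2$ and their derivatives are bounded. By (4), $\tilde\sigma$ and its first two derivatives in $(X,u)$ are $O(d^{-2})$. The function $h^{-1}\cos(hX)$ is $O(d)$ and has bounded derivatives. This proves (i).

(ii) For fixed $u$, the map $\phi\mapsto\phi^+$ is $\Lambda$-Lipschitz and sends both $0$ and $\pi/2$ to $0$. It remains to note that $\Lambda^{n_1}\le h^{-1/4}$.

(iii) Write the image of $(X,u(X))$ as $(Y(X),\tilde u(X))$. Then $\rho^+=\rho/|Y'|$, and
$$\frac{du^+}{dY}=\frac{\tilde u'}{Y'},\qquad \frac{d^2u^+}{dY^2}=\frac{\tilde u''}{Y'^2}-\frac{\tilde u'Y''}{Y'^3},\qquad \frac{d\log\rho^+}{dY}=\frac{(\log\rho)'}{Y'}-\frac{Y''}{Y'^2}. \tag{7}$$
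By (i), $Y'-F'(hX)$ and $\tilde u'-u'$ are $O((1+\omega)/d)$. Since $h=O(1/d)$, both $Y''$ and $\tilde u''-u''$ are $O((1+\omega)^2/d)$. Thus $Y'\ge1/\vartheta$, and (6) follows. □

**Definition 1.** A *standard law* is a probability measure given by a weighted curve on $J=\mathbb R$ such that $\omega\le1$, the density of $\phi$ on $\mathbb T$ is at most $\delta/h$, and $\|u(X)-\hat u\|\le R^{-3/2}$ for all $X$ and some unit vector $\hat u$.

**Lemma 6.** *Consider a weighted curve of mass one on a compact interval $J$ with $h|J|\le\pi$, along which $u$ varies by $O(R^{-2})$.*

*(i) If $\rho,\omega\le\delta^2R^{O(1)}$, then it is within total variation distance $O(R^{-3})$ of a standard law.*

*(ii) If $\rho,\omega\le R^{O(1)}$ and $|hX|\le h^{1/2}$ on $J$, then the same conclusion holds for its image under $n_1$ steps of the true map. In these steps, $\sigma=O(h^2)$.*

*Proof.* (i) The length of $J$ is at least $1/\sup\rho$, which tends to infinity. Compose $u$ with a smooth map $\mathbb R\to J$ that has bounded first and second derivatives and fixes the points of $J$ at distance at least $1$ from its ends. Continue $\rho$ beyond each end by the factor $\exp(-\operatorname{dist}(X,J)/2)$, and normalize. The result has roughness at most $1/2+o(1)$, and its density on $\mathbb T$ is $O(h^{-1}\sup\rho)$. It is therefore standard, and the change in total variation is $O(\sup\rho)$.

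(ii) By Lemma 5(ii), these steps take place near $\phi=0$, where the two maps agree, $1/d=O(h)$ and $\sigma=O(h^2)$. Iterating (6) gives $\rho,\omega\le\delta^2R^{O(1)}$. The vector $u$ moves by $O(n_1h^2)$, so (i) applies. □

We now introduce a stopping rule, which is used only in the analysis. Put
$$W=b(R-|\xi|)_+,\qquad b=(1-\vartheta)/2 .$$
Start from a standard law and run the truncated map. At each time $k\ge0$, stop with probability $1-e^{-W(\phi_k)}$. Let $\theta$ be the stopping time, and let $\Sigma=\sum_{k<\theta}\tilde\sigma_k$.

Multiplication by $e^{-W}$ adds at most $b$ to the roughness, and $\vartheta(1+b)+O(1/R)\le1$. Hence the law of the state at time $k$, restricted to $\{\theta\ge k\}$, is a weighted curve on $\mathbb R$ with roughness at most $1$. We denote its density by $\rho_k$.

**Lemma 7.** *Uniformly over standard laws,*
$$\mathbb P(\theta<n_2)=O(R^{-3}),\quad \mathbb E[h\theta]=\frac{\pi+o(1)}{2R},\quad \mathbb E[(h\theta)^2]=O(R^{-2}),\quad \mathbb E\Sigma=O(R^{-2}).$$
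*With probability $1-O(R^{-3})$, the truncated and true orbits agree up to time $\theta$.*

*Proof.* Let $g_k$ be the density of $\phi_k$ on $\mathbb T$, restricted to $\{\theta\ge k\}$, and let $q_k=\int g_k=\mathbb P(\theta\ge k)$. By Lemma 5(i), the preimage of a point under $X\mapsto Y(X)$ differs by $O(1/R)$ from its preimage under $X\mapsto h^{-1}F(hX)$. The two derivatives also differ by $O(1/R)$. Since $\log(e^{-W}\rho_k)$ is $2$-Lipschitz, summing over the lifts of a point gives
$$g_{k+1}=e^{O(1/R)}\,\mathcal L\left(e^{-W}g_k\right)\quad\text{pointwise}. \tag{8}$$

*Upper bound.* By (8), $g_k\le2\delta/h$ for $k\le n_2$. Hence $\mathbb P(\theta<n_2)\le4n_2R\delta=O(R^{-3})$. Next, $\operatorname{Var}g_k\le q_k/h$, so Lemma 2 gives
$$\mathcal L^{n_2}g_k=(1+O(h^2))\,q_k/\pi. \tag{9}$$
Since $n_2/R\to0$, it follows that $g_{k+n_2}\le(1+o(1))q_k/\pi$. Put
$$p=\frac1\pi\int_{\mathbb T}(1-e^{-W})\,d\phi=(1+o(1))\frac{2hR}\pi .$$
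Then $q_k-q_{k+1}\le2pq_{k-n_2}$ for $k\ge n_2$. In particular, $q_k=1-o(1)$ for $k\le3n_2$. For larger $k$, the hypothesis $q_{k-2n_2}\le2q_{k-n_2}$ implies $q_{k-n_2}-q_k\le4pn_2q_{k-n_2}$. By induction, $q_{k-n_2}=(1+o(1))q_k$ uniformly in $k\geq n_2$. Therefore
$$g_k\le(1+o(1))\,q_k/\pi,\qquad k\ge n_2. \tag{10}$$

*Lower bound.* Along any orbit, $\prod_je^{-W(\phi_j)}\ge1-\sum_j1_Z(\phi_j)$. By (8),
$$e^{O(n_2/R)}g_{k+n_2}\ge\mathcal L^{n_2}g_k-\|g_k\|_\infty\sum_{j=1}^{n_2}\mathcal L^j1_Z .$$
Lemma 5(ii) also holds for $F$, so the terms with $j\le n_1$ vanish on $Z$. The remaining terms are $O(hR+\vartheta^j)$ by Lemma 2, and their sum is $o(1)$. With (9) and (10), this gives $g_k=(1+o(1))q_k/\pi$ on $Z$ for $k\ge2n_2$. Thus $\mathbb P(\theta=k\mid\theta\ge k)=(1+o(1))p$ uniformly for these $k$. Both moment estimates for $\theta$ follow.

Finally, $\int_{\mathbb T}d^{-2}\,d\phi=O(h/R)$, and so
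$$\mathbb E\Sigma=O(h/R)\sum_k\|g_k\|_\infty=O(h/R)\left(n_2\delta/h+1/p\right)=O(R^{-2}).$$
The two orbits can differ by time $\theta$ only if the process survives a visit to $|\xi|\le R/2$. This has probability at most $e^{-bR/2}\sum_kq_k=O(R^{-3})$, since $1/h$ is bounded by a power of $R$. □

A *crossing* is a component of $\{X:hX\in Z \bmod\pi\}$. Divide each crossing into *cells* of length $R^{-2}$. The *label* of the stopped process consists of $\theta$ and the cell containing $X_\theta$.

**Lemma 8.** *Given $\theta=k\ge n_2$ and the crossing, $\xi_\theta$ has density $(1+o(1))(1-e^{-W})/(2R)$ on $[-R,R]$. Moreover, there is a set of labels, called good, of probability $1-O(R^{-3})$, with the following property. Given a good label, the state obtained from $(X_\theta,u_\theta)$ by $1+n_1$ true steps has a law within total variation distance $O(R^{-3})$ of a standard law. In the last $n_1$ of these steps, $\sigma=O(h^2)$.*

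*Proof.* By Lemma 5(ii), the $n_1$ predecessors of a point of a crossing are all farther than $h^{1/2}$ from $\pi/2$. At these predecessors, $W=0$ and $1/d\le h^{1/2}$. Hence (6) gives $\omega=O(\delta^2)$ on the crossing. Both $\log\rho_k$ and $u$ therefore vary by $O(R\delta^2)$ on it, which proves the first assertion.

The true map satisfies $\tan\phi^+=h^2\chi\cot(h\xi)/(\sigma-h^2)$. For $R^{-2}\le|\xi|\le R$, and with the lift of $\phi^+$ taken near $0$, this gives
$$X^+=\Psi(\xi,u)+O(h^2R^{O(1)}),\qquad \Psi(\xi,u)=\frac{\|(\xi^2+m)u-\gamma Bu\|}{\gamma\xi},$$
together with derivatives up to order two. Define $\xi_*>0$ by $\xi_*^2=\|mu-\gamma Bu\|\in[1-\gamma,2K]$. Then
$$\gamma^2\Psi^2=\xi^2+2(1-\gamma)m+\frac{\xi_*^4}{\xi^2},\qquad \partial_\xi\Psi=\frac{\xi^4-\xi_*^4}{\gamma^2\xi^3\Psi}. \tag{11}$$
Thus the only folds of $\Psi$ are at $\pm\xi_*$.

Evaluate $\xi_*$ at the center of the crossing. Call the label good if $\theta\ge n_2$ and its cell is at distance at least $R^{-2}$ from $0$, $\pm\xi_*$ and $\pm R$. Only $O(1)$ cells of each crossing are excluded, so bad labels have probability $O(R^{-3})$.

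On a good cell, the conditional density and its logarithmic derivative are $O(R^2)$. Since $\|u'\|=O(\delta^2)$, (11) gives
$$|Y'|\ge R^{-O(1)},\qquad |Y|+|Y'|+|Y''|\le R^{O(1)}.$$
By (4) and (5), $u^+$ has bounded first and second derivatives in $(\xi,u)$. It therefore varies by $O(R^{-2})$ on the cell. By (7), the image of the cell satisfies the hypotheses of Lemma 6(ii), which completes the proof. □

For a Lipschitz function $\psi$ on $[0,\gamma]$ with $\psi(0)=0$, define
$$\bar\psi(m)=\frac1\pi\int_{\mathbb R}\psi\Big(\frac\gamma{\xi^2+m}\Big)\,d\xi .$$
This function is bounded and Lipschitz on $[1,K]$.

**Lemma 9.** *Assume (c1) and (c2), and let $\ell\to\infty$ with $\ell=O(R)$. For each such $\psi$, the orbit of Algorithm 1 satisfies, in probability,*
$$\max_{k\le\ell/h}\Big|\sum_{j<k}\psi(\sigma_j)-h\sum_{j<k}\bar\psi(m_j)\Big|=o(\ell).$$

*Proof.* Initially $u$ is constant, and $\cot\phi$ is uniform on an interval $[S,2S]$ with $1/S=O(1)$ and $S=O(1/h)$. This is a weighted curve with $\rho,\omega=O(hS)$. Apply Lemma 6(i) if $S\le h^{-1/2}$, and Lemma 6(ii) otherwise. After at most $n_1$ steps, which contribute $o(1)$, the law is within $O(R^{-3})$ of a standard law.

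A *stage* starts from a standard law, runs the truncated map until time $\theta$, and then takes $1+n_1$ true steps. After a good label, start the next stage from the standard law of Lemma 8, using a maximal coupling conditional on the labels so far. After a bad label, start it from any fixed standard law. Conditional on the earlier labels, each stage then starts from a standard law.

Consider the first $\lceil R\ell\rceil$ stages. With probability $1-O(\ell R^{-2})=1-o(1)$, all their labels are good and the process coincides with the true orbit. It suffices to prove the assertion for this process.

In one stage, let $\hat m=\langle B\hat u,\hat u\rangle$, and let $\hat\xi$ be the center of the final cell. Put
$$D=\sum_{j=0}^{\theta+n_1}\left(\psi(\sigma_j)-h\bar\psi(m_j)\right),\qquad \hat D=\psi\Big(\frac\gamma{\hat\xi^2+\hat m}\Big)-h\theta\,\bar\psi(\hat m),$$
where $\sigma_j$ is the value used at step $j$. The quantity $\hat D$ is determined by the labels up to the current one. By Lemmas 7 and 8, each of its two terms has conditional mean $\pi\bar\psi(\hat m)/(2R)+o(1/R)$. Hence, conditional on the earlier labels,
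$$\mathbb E\hat D=o(1/R),\qquad \mathbb E\hat D^2=O(1/R).$$
By Doob's inequality, the partial sums of $\hat D$ over the stages are uniformly $o(\ell)$ in probability.

For $j\le\theta$, we have $m_j-\hat m=O(\Delta)$, where $\Delta=\min(1,R^{-3/2}+\Sigma)$. On a good label, it follows that
$$|D-\hat D|=O\left(\Sigma+\Delta+h\theta\Delta+hn_2\right).$$
By Lemma 7 and the Cauchy–Schwarz inequality, the right side has mean $o(1/R)$. Its sum over the stages is therefore $o(\ell)$ in probability.

An incomplete stage contributes $O(1+\Sigma+h\theta)$. The maximum of this quantity over the stages is $o(\ell)$, because the sums of $\Sigma$ and of $(h\theta)^2$ have mean $O(\ell/R)$. Finally, the same martingale argument shows that the stages last $(\pi/2+o(1))\ell/h$ steps in total. They thus cover all $k\le\ell/h$. □

**Theorem 1.** *For each $\gamma\in(0,1)$, there is $c=c(\gamma)>0$ with the following property. Assume (c1) and (c2), and let $\varepsilon\to0$ with $\log(1/\varepsilon)\le\kappa^c$. Then, in probability,*
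$$N_\varepsilon\le(1+o(1))\,\gamma^{-1}\sqrt{K\kappa}\,\log(1/\varepsilon). \tag{12}$$
*If (c3) also holds, then*
$$\frac{N_\varepsilon}{\sqrt\kappa\,\log(1/\varepsilon)}\longrightarrow\frac1{2(1-\sqrt{1-\gamma})}\quad\text{in probability}. \tag{13}$$

*Proof.* Take $c=c_0/(2M)$ and $\ell=2\gamma^{-1}\sqrt K\log(1/\varepsilon)$, so that $\ell=O(R)$. All estimates below hold in probability, uniformly for $k\le\ell/h$.

We have $v_k=p_k(B)v_0$, where $p_k(\lambda)=\prod_{j<k}(1-\sigma_j\lambda)$. An elementary integral gives
$$\frac1\pi\int_{\mathbb R}\log\Big|1-\frac{\gamma\lambda}{\xi^2+m}\Big|\,d\xi=-\Gamma(m,\lambda),\qquad \Gamma(m,\lambda)=2\left(\sqrt m-\sqrt{(m-\gamma\lambda)_+}\right).$$
For $\eta>0$, the function $\psi_{\lambda,\eta}(\sigma)=\log(|1-\lambda\sigma|+\eta\sigma)$ is admissible in Lemma 9. It dominates $\log|1-\lambda'\sigma|$ whenever $|\lambda'-\lambda|\le\eta$. By Dini's theorem, $\bar\psi_{\lambda,\eta}(m)\to-\Gamma(m,\lambda)$ uniformly on $[1,K]^2$ as $\eta\downarrow0$. Apply Lemma 9 on a finite $\eta$-net, and then let $\eta\downarrow0$. This gives
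$$\log|p_k(\lambda)|\le-h\sum_{j<k}\Gamma(m_j,\lambda)+o(\ell)\quad\text{uniformly in }\lambda\in[1,K]. \tag{14}$$
Since $\Gamma(m,\lambda)\ge\Gamma(m,1)\ge\gamma/\sqrt K$, inequality (12) follows from (14) and Lemma 4.

Now assume (c3), and fix $1<a<a'<1/\gamma$. On $[1,a]$, we have $p_k\ge p_k(a)>0$. The function $\log(1-a\sigma)$ is itself admissible in Lemma 9, so
$$\log\frac{\|v_k\|}{\|v_0\|}\ge-h\sum_{j<k}\Gamma(m_j,a)-o(\ell). \tag{15}$$
There is $c'>0$ such that $\Gamma(m,\lambda)-\Gamma(m,a)\ge c'$ for all $\lambda\ge a'$ and $m\in[1,K]$. By (14) and (15), the spectral component of $u_k$ above $a'$ has norm at most $\exp(-c'hk+o(\ell))$. For every fixed $\eta>0$, it follows that $1\le m_k\le a'+o(1)$ when $hk\ge\eta\ell$.

Insert this in (14) and (15), and let $\eta\downarrow0$ and $a,a'\downarrow1$. We obtain
$$\log(\|v_k\|/\|v_0\|)=-\Gamma(1,1)\,hk+o(\ell).$$
Since $\Gamma(1,1)=2(1-\sqrt{1-\gamma})$, Lemma 4 gives (13). □

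*Remark 2.* If $\tau_k$ is $\gamma$ times the exact line search stepsize for $f$, then $y=G(x-z)$ satisfies (3). Theorem 1 therefore also holds for the under-relaxed steepest descent method of [6], with the range in (c2) replaced by $K^{-1}\kappa^{-1}\le\varrho\le K\kappa^{-1/2}$.

We next compare this with Wang's original stepsize. The starting points are balanced, in the sense that the two components of the error contribute comparably to $f$.

**Theorem 2.** *Let $\gamma=1$, and assume (c1) and (c2) with $\varrho\le K\kappa^{-1/2}$. There is $c'>0$ such that $N_\varepsilon\ge c'\kappa\log(1/\varepsilon)$ for all large $\kappa$, all $\varepsilon\le1/2$, and every $\alpha$ allowed by (c2).*

*Proof.* We use Akaike's monotonicity argument [5]. Let $\hat y_k=y_k/\|y_k\|$ and $D_k=\|(G-\tau_k^{-1}I)\hat y_k\|$. By (3), $\hat y_{k+1}\perp\hat y_k$, and hence
$$D_{k+1}\ge|\langle G\hat y_{k+1},\hat y_k\rangle|=D_k .$$
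Also $D_k^2\le\|G\hat y_k\|^2\le1/\tau_k$. Now $D_0^2$ is the variance of the spectral measure of $\hat y_0$. The masses of this measure at $1$ and in $[0,Kh^2]$ are bounded below, and so is $D_0$. Thus $\tau_k=O(1)$. The component of $x^k-z$ in $V$ then has norm at least $(1-O(h^2))^k\|w\|$, while $\|x^0-z\|=(1+o(1))\|w\|$. □

**Corollary 1.** *Let $A$ be a $p\times n$ matrix with independent $N(1,1)$ entries, where $n\to\infty$ and $n/p\to\beta\in(0,1)$. Let $C=\mathbb R^n$ and $Q=\{Az\}$, and let $x^0-z$ be an independent standard Gaussian vector. Suppose that $\varepsilon\to0$ and $\log(1/\varepsilon)\le n^{c(1/2)}$. For $\gamma=1/2$,*
$$\frac{N_\varepsilon}{\sqrt n\,\log(1/\varepsilon)}\longrightarrow\frac{1+1/\sqrt2}{1-\sqrt\beta}\quad\text{in probability}.$$
*For $\gamma=1$, the ratio $N_\varepsilon/(n\log(1/\varepsilon))$ is bounded away from zero in probability.*

*Proof.* Split $\mathbb R^p$ into the constant vectors and their orthogonal complement. Then $G=A_1^{\mathsf T}A_1+aa^{\mathsf T}$, where $A_1$ is a standard Gaussian $(p-1)\times n$ matrix and $\|a\|^2\sim np$. Interlacing, the Marchenko–Pastur law and the Bai–Yin theorem [19] give (c1) and (c3) in probability, with $L\sim np$ and $\mu\sim(\sqrt p-\sqrt n)^2$.

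Moreover, $\|w\|\sim\sqrt n\asymp\sqrt\kappa$. Given $A$ and $w$, the coefficient $\alpha$ is standard normal. Outside an event of arbitrarily small probability, $|\alpha|$ lies in finitely many dyadic intervals, on which its density is bounded. Apply Theorems 1 and 2 on each of them. □

Finally, we show that three restrictions in Theorem 1 cannot simply be dropped. Every positive definite matrix $G$ arises from (1), with $C=H_1$, $Q=\{0\}$ and $A=G^{1/2}$.

**Theorem 3.** *Let $\gamma=1/2$.*

*(i) There are arbitrarily large $\kappa$ such that, for $G=\operatorname{diag}(1/\kappa,1)$ and almost every $x^0$,*
$$\liminf_{\varepsilon\to0}\frac{N_\varepsilon}{\kappa\log(1/\varepsilon)}\ge\frac17 .$$

*(ii) There are $0<\lambda_1<\lambda_2$, $c'>0$ and a nonempty open set $\Omega\subset(0,\infty)^2$ with the following property. Let $G=\operatorname{diag}(\mu,\lambda_1,\lambda_2)$ with $\mu$ small, and write $G^{1/2}(x^0-z)=(y_0,y_1,y_2)$. If $(y_1^2/y_0^2,\,y_2^2/y_0^2)\in\Omega$, then $N_\varepsilon\ge c'\mu^{-1}\log(1/\varepsilon)$ for all $\varepsilon\le1/2$.*

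*(iii) Let $C=\{x\in\mathbb R^2:x_1\le0\}$, $Q=(-\infty,0]$ and $Ax=a(hx_2-x_1)$, where $a=103/24$. The affine problem formed by the boundaries of $C$ and $Q$ has $\kappa\asymp h^{-2}$. There are $c'>0$ and an open interval $\Omega'$ such that (2), applied to $C$ and $Q$, has $N_\varepsilon\ge c'h^{-2}\log(1/\varepsilon)$ whenever $h$ is small, $\varepsilon\le1/2$, $x_2^0>0$ and $x_1^0/(hx_2^0)\in\Omega'$.*

*Proof.* (i) With $\mu=1/\kappa$, the variable $s$ evolves under the odd map
$$f_\mu(s)=\frac{s(s^2-1+2\mu)}{(2-\mu)s^2+\mu}.$$
Its four critical points solve
$$(2-\mu)s^4+\big((1-2\mu)(2-\mu)+3\mu\big)s^2=\mu(1-2\mu).$$
Two of them tend to $\pm i$, the superattracting fixed points of $f_0$. For small $\mu$, they converge to nonreal attracting fixed points. The other two are $\pm s_\mu$, with $s_\mu\sim\sqrt{\mu/2}$.

Put $c_k(\mu)=|f_\mu^k(s_\mu)|$ and $r_\mu=\sqrt{1-2\mu}$. Call a compact interval of positive parameters *full at time $k$* if $c_k$ takes on it both the value $0$ and a value at least $1$.

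Fix a small $\mu_0$. Since $0\le f_\mu(s)\le s/(2-\mu)$ for $s\ge r_\mu$, there is $j\ge1$ with $c_j(\mu_0)\le r_{\mu_0}$. For each $k\ge1$, $c_k(\mu)\to\infty$ as $\mu\to0$. Hence $c_j(\mu)=r_\mu$ for some $\mu\le\mu_0$, and some subinterval of $(0,\mu_0]$ is full at time $k=j+1$.

A full interval contains a subinterval on which $1/3\le c_k\le r_\mu$, with both equalities attained. This subinterval is full at time $k+1$, because $f_\mu(r_\mu)=0$ and $|f_\mu(1/3)|\ge1$. Repeat this $n$ times, and choose $\mu$ in the last interval with $c_{k+n}(\mu)=s_\mu$.

The points $\pm s_\mu$ are then periodic. On a fraction at least $n/(k+n)$ of their cycles, $|s|\ge1/3$ and hence $\tau\le5$. Since always $\tau\mu\le1/2$, the mean of $-\log(1-\tau\mu)$ over these cycles is less than $7\mu$ for large $n$. By Lemma 3, almost every orbit converges to them. The error component along the eigenvalue $\mu$ is multiplied by $1-\tau\mu$ at each step, which proves (i).

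(ii) The ratios $r_i=y_i^2/y_0^2$ evolve by
$$r_i^+=r_i\Big(\frac{1-\tau\lambda_i}{1-\tau\mu}\Big)^2,\qquad \tau=\frac{1+r_1+r_2}{2(\mu+\lambda_1r_1+\lambda_2r_2)} .$$
It suffices to find an attracting cycle in $(0,\infty)^2$ for $\mu=0$. A trapping neighborhood of it persists for small $\mu$, and $\tau$ is bounded there.

Let $\mu=0$ and $t_i=\tau\lambda_i$. In the coordinates $\log r_i$, the Jacobian is
$$J=I+\mathbf a\mathbf b^{\mathsf T},\qquad \mathbf a_i=\frac{2t_i}{t_i-1},\qquad \mathbf b_i=\frac{r_i(1-2t_i)}{1+r_1+r_2}.$$
Take $\lambda_1=1-d_1$ and $\lambda_2=1+d_2$. Start with $r_i^0$ proportional to $d_i/\lambda_i^2$, normalized so that $\tau_0=1$. Then $\det J_0=0$, because $\sum_ir_i^0\lambda_i^2/(1-\lambda_i)=0$. For $(d_1,d_2)=(0.0875345,\,0.1145832)$, the orbit is as follows, to the digits shown.

| $k$ | $r_1$ | $r_2$ | $\tau_k$ |
|---|---|---|---|
| 0 | 0.525408 | 0.460942 | 1 |
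| 1 | 0.00402583 | 0.00605185 | 48.4742 |
| 2 | 7.52395 | 17.0179 | 0.494361 |
| 3 | 2.26701 | 3.43074 | 0.568337 |
| 4 | 0.525397 | 0.460929 | |

The defects $\mathcal D_i=\log(r_i^4/r_i^0)$ satisfy $|\mathcal D_i|<3\cdot10^{-5}$. To two decimals, the chain rule gives
$$\frac{\partial\mathcal D}{\partial\log d}=\begin{pmatrix}-0.17&-2.39\\-2.90&-0.63\end{pmatrix},\qquad \operatorname{tr}(J_3J_2J_1J_0)=0.30 .$$

Let each $\log d_i$ vary by at most $\eta=2\cdot10^{-5}$. Differentiation gives, in the maximum norm,
$$|\mathrm d\log t|\le\|\mathbf b\|_1|\mathrm d\log r|+0.2\eta,\qquad |\mathrm d\log r^+|\le|\mathrm d\log r|+|\mathbf a|\,|\mathrm d\log t| .$$
Thus $\log r^0,\dots,\log r^3$ vary by at most $1.4\eta$, $3.4\eta$, $11\eta$ and $15\eta$. Each $J_k$ varies by at most $10^{-3}$ in the maximum row-sum norm, and the four norms stay below $11.6$, $3.1$, $1.3$ and $1.6$. Hence the entries of $\partial\mathcal D/\partial\log d$ vary by less than $0.1$, and the trace varies by less than $0.3$.

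It follows that $\mathcal D_1$ has opposite signs on the two edges of the box where $d_2$ is extreme. Likewise, $\mathcal D_2$ has opposite signs on the other two edges. By the Poincaré–Miranda theorem, $\mathcal D$ vanishes in the box. The resulting cycle has one zero multiplier and one of modulus less than $0.7$, so it is attracting.

(iii) For $x_2>0$, put $r=x_1/(hx_2)$ and $s=((1+a^2)r-a^2)/a$. On compact subsets of $(-a,\infty)\setminus\{0\}$, a step of (2) multiplies $x_2$ by $1-O(h^2)$. As $h\to0$, the map $s\mapsto s^+$ converges uniformly on these sets to
$$s^+=\tfrac12(s-1/s)\quad(s\le1/a),\qquad s^+=\tfrac12(s-a)\quad(s\ge1/a).$$
The limit has the cycle $-2\mapsto-3/4\mapsto7/24\mapsto-2$, with multiplier $125/288<1$. A trapping neighborhood persists for small $h$, and on it $x_2\le\operatorname{dist}(x,\mathcal S)\le(1+O(h))x_2$. This proves (iii). □

## 5. Concluding Remarks

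Under (c1)–(c3), and in the accuracy range of Theorem 1, the halved stepsize of Zhang and Cui needs asymptotically $2+\sqrt2$ times as many steps as the Chebyshev iteration for $[\mu,L]$. It achieves this without inertia, a stepsize schedule, or knowledge of the spectrum. The theorem describes this particular iteration and does not assert optimality, since conjugate gradients exploit an isolated eigenvalue more efficiently. The exponent $c(\gamma)$ has not been optimized.

Theorem 3 shows that acceleration does not hold for all affine problems and almost all starting points. We do not know whether it holds for most spectra without a dominant eigenvalue, or how a constant inertial term changes the limit (13).

## References

[1] Y. Censor and A. Segal, "The split common fixed point problem for directed operators," *Journal of Convex Analysis*, vol. 16, pp. 587–600, 2009.

[2] F. Wang, "A new method for split common fixed-point problem without priori knowledge of operator norms," *Journal of Fixed Point Theory and Applications*, vol. 19, pp. 2427–2436, 2017.

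[3] H. Zhang and H. Cui, "An inertial method for split common fixed point problems in Hilbert spaces," *Journal of Mathematics*, vol. 2021, Article ID 6661682, 2021.

[4] B. T. Polyak, "Minimization of unsmooth functionals," *USSR Computational Mathematics and Mathematical Physics*, vol. 9, no. 3, pp. 14–29, 1969.

[5] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Annals of the Institute of Statistical Mathematics*, vol. 11, pp. 1–16, 1959.

[6] M. L. Stein, "Gradient methods in the solution of systems of linear equations," *Journal of Research of the National Bureau of Standards*, vol. 48, pp. 407–413, 1952.

[7] L. Pronzato, H. P. Wynn, and A. A. Zhigljavsky, *Dynamical Search*, Chapman & Hall/CRC, 2000.

[8] K. van den Doel and U. Ascher, "The chaotic nature of faster gradient descent methods," *Journal of Scientific Computing*, vol. 51, pp. 560–581, 2012.

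[9] C. He, W. Gao, B. Jiang, M. Udell, and S. Zhang, "New results on the Polyak stepsize: tight convergence analysis and universal function classes," arXiv preprint, 2025.

[10] Y. Bello-Cruz, "On the sharp linear convergence rate of the circumcentered-reflection method on subspaces," arXiv:2606.07888, 2026.

[11] L. Pronzato and A. Zhigljavsky, "Gradient algorithms for quadratic optimization with fast convergence rates," *Computational Optimization and Applications*, vol. 50, pp. 597–617, 2011.

[12] Z. Kalousek, "Steepest descent method with random step lengths," *Foundations of Computational Mathematics*, vol. 17, pp. 359–422, 2017.

[13] D. Dolgopyat, "Averaging and invariant measures," *Moscow Mathematical Journal*, vol. 5, pp. 537–576, 2005.

[14] G. Keller and C. Liverani, "Rare events, escape rates and quasistationarity: some exact formulae," *Journal of Statistical Physics*, vol. 135, pp. 519–534, 2009.

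[15] K. Umeno and K. Okubo, "Exact Lyapunov exponents of the generalized Boole transformations," *Progress of Theoretical and Experimental Physics*, vol. 2016, Article ID 021A01, 2016.

[16] V. Baladi, *Positive Transfer Operators and Decay of Correlations*, World Scientific, 2000.

[17] J. Milnor, *Dynamics in One Complex Variable*, 3rd edition, Princeton University Press, 2006.

[18] W. de Melo and S. van Strien, *One-Dimensional Dynamics*, Springer, 1993.

[19] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd edition, Springer, 2010.
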